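# Collusion in Time: A Threshold for Q-learning Algorithms with a Common Exploration Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Q-learning pricing algorithms are said to learn collusive equilibria too late to affect discounted profit. We determine how far this claim extends when the firms' common exploration schedule is arbitrary and the rest of the algorithm of Calvano et al. (2020) is unchanged. Let the learning rate $\alpha$ tend to zero, and let $\delta$ be the discount factor. If $1-\delta\gg\alpha/\log(1/\alpha)$, no schedule changes either firm's greedy strategy within the effective time horizon. If $1-\delta\ll\alpha/\log(1/\alpha)$ and the payoffs satisfy explicit inequalities, an on–off schedule leads two independent learners to a strict reward-punishment equilibrium in a vanishing fraction of that horizon, with probability tending to one. In the standard fifteen-price market, the attainable share of the discounted cartel gain tends to 50 percent in the first regime and exceeds 99 percent in the second. The schedule is synchronized and not monotone, and the results are asymptotic.

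JEL-codes: C63, C73, L13, L41. Keywords: collusion, Q-learning, exploration, discounting, pricing

## 1 Introduction

Whether pricing algorithms threaten competition depends on when they learn to collude as well as on whether they do. A firm that discounts its profits has little use for a cartel that forms in the distant future. In the simulations of Calvano et al. (2020), two Q-learning algorithms reach high prices only after hundreds of thousands of periods.

Den Boer, Meylahn and Schinkel (2022), henceforth BMS, observe that at the discount factor of these simulations only the first 165 periods matter to the firms. They call this the *effective time horizon*. They try three changes to the exploration schedule, as well as discount factors close to one, and find that none brings collusion inside the horizon. They conclude that the slowness is intrinsic to the algorithm. Their evidence consists of simulations and of a theorem that collusive equilibria do not exist at high exploration rates. It leaves open what the best exploration schedule can achieve.

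In this paper we answer that question for small learning rates. We keep the update rule, the one-period memory, the independent uniform exploration and the initial Q-matrix of Calvano et al. (2020). We let the exploration probabilities be any deterministic sequence shared by the two firms. Write $H=1/(1-\delta)$, so that the effective horizon has order $H$.

We first prove a lower bound that holds on every sample path. For $\alpha\le1/2$ and large $H$, a firm's greedy strategy cannot change in the first $(\log H)/(2\alpha)$ periods, whatever the schedule.

Our main result is a matching construction. It applies to any number of prices, under payoff conditions that hold in the two baseline markets of BMS. When $\delta\to1$ and $\alpha\log H\to0$, it leads both firms to a reward-punishment equilibrium in $O((\log H)/\alpha)$ periods, with probability tending to one. For $\alpha=(\log H)^{-2}$, the cartel thus forms in $O(\log^3H)$ periods, out of an effective horizon of order $H$.

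The two results locate a threshold, as $\alpha\to0$, at $1-\delta\asymp\alpha/\log(1/\alpha)$. For less patient firms, the conclusion of BMS that collusive gains are negligible extends to all schedules. For more patient firms it does not, and in the baseline markets almost the entire cartel gain can be earned. With two prices, the construction covers every prisoner's dilemma in which Win-Stay-Lose-Shift (WSLS) is a strict equilibrium for some discount factor.

Several other papers prove that Q-learning can produce high prices. The closest is Bertrand et al. (2025), who obtain cooperation in the prisoner's dilemma in $O(1/\alpha)$ periods for fixed $\delta$. Their players share one Q-matrix, whose initial entries must satisfy special inequalities. With two prices, our learners pass through the same intermediate strategy as theirs. Lambin (2024) derives supracompetitive prices from a phase of full exploration followed by a phase without any, and we borrow the idea of all-or-nothing exploration from that model. Askenazi-Golan et al. (2024) prove local convergence around strict equilibria. Chica, Guo and Lerman (2025) bound from below the probability of locking in a supracompetitive price. For the prisoner's dilemma, Liu, Xu and Zhao (2026) give conditions under which cooperation has positive long-run frequency, and Meylahn and Schäfer (2026) prove a recurrence result under constant exploration. To our knowledge, no earlier result takes independent learners from the standard initialization to a collusive equilibrium within the effective horizon, or determines the order of the shortest time needed.

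Section 2 describes the model. Section 3 gives the two bounds on the learning time, and Section 4 translates them into discounted profits. Section 5 discusses their scope. The proofs of the two bounds are in the appendices.

## 2 Model and algorithm

Two firms $i=\pm1$ each have $m\ge2$ feasible prices. In every period $t\in\mathbb N$ they choose prices simultaneously. Firm $i$ earns the non-random profit $\pi_i(a,b)$ if it charges $a$ and its rival charges $b$. The two payoff matrices need not be equal, and we drop the index $i$ when discussing one firm. The common discount factor is $\delta\in(0,1)$, and $H:=1/(1-\delta)$.

### 2.1 Description of the algorithm

A firm's state is the previous period's price pair, with its own price first. The initial price pair is arbitrary. Each firm keeps its own Q-matrix. If it charges $a$ in state $s$ and the rival charges $b$, it makes the single update

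$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\Big[\pi(a,b)+\delta\max_{a'}Q((a,b),a')\Big],$$

where $\alpha\in(0,1/2]$ is the learning rate. As in Calvano et al. (2020), the initial matrix is

$$Q_0(s,a)=H\bar\pi(a),\qquad \bar\pi(a):=\frac1m\sum_b\pi(a,b).$$

A *strategy* maps states to prices. It is *greedy* if it maximizes $Q(s,\cdot)$ in every state $s$. A *schedule* is a deterministic sequence $(\epsilon_t)$ in $[0,1]$, used by both firms. In period $t$, each firm independently draws a uniformly random price with probability $\epsilon_t$, and otherwise charges a greedy price. Calvano et al. (2020) use $\epsilon_t=e^{-\beta t}$.

### 2.2 Market environment

We assume throughout that each firm's averages $\bar\pi(a)$ are distinct. We label its prices $1,\dots,m$ so that

$$\bar\pi(1)>\bar\pi(2)>\dots>\bar\pi(m).\tag{1}$$

Labels are therefore ranks, and price 1 is the best reply to random pricing. Put

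$$g:=\bar\pi(1),\qquad \kappa_a:=g-\bar\pi(a),\qquad B:=\max_{a,b}|\pi(a,b)-g|.$$

The construction aims at a target price $K\in\{2,\dots,m\}$ such that, for both firms,

$$\pi(1,1)<g<\pi(K,K).\tag{2}$$

Let $\mathcal D_k:=\{(1,1),\dots,(k,k)\}$, and define

$$\sigma_K(s):=\begin{cases}K&\text{if }s\in\mathcal D_K,\\ 1&\text{otherwise.}\end{cases}$$

If both firms use $\sigma_K$, they settle on price $K$. A unilateral deviation is followed by one period at price 1, after which they return to $K$. For $m=2$ this is WSLS. In general it is a stick-and-carrot strategy in the sense of Abreu (1986).

The continuation value under $(\sigma_K,\sigma_K)$ is higher inside $\mathcal D_K$ than outside it by $\pi(K,K)-\pi(1,1)$. Conforming always leads into $\mathcal D_K$, and deviating unilaterally always leads out of it. By the one-shot deviation principle, the prescribed price is the unique best response in every state if and only if, for both firms,

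$$\max_{a\ne j}\pi(a,j)-\pi(j,j)<\delta\,[\pi(K,K)-\pi(1,1)]\qquad\text{for }j\in\{1,K\}.\tag{3}$$

In that case we call $(\sigma_K,\sigma_K)$ a *strict collusive equilibrium*. It is a collusive $(\delta,0)$-strategy-equilibrium in the terminology of BMS.

### 2.3 Performance metric

We evaluate a schedule by the normalized discounted profit

$$\Pi_i:=(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}\pi_i(a_i(t),a_{-i}(t)),$$

where $a_i(t)$ is the price of firm $i$ in period $t$. This includes all profit lost while learning. In symmetric markets we also report the measure of BMS,

$$\tilde\Delta:=\frac{\Pi_i-\pi^N}{\pi^M-\pi^N},$$

where $\pi^N$ and $\pi^M$ are the per-firm Nash and monopoly profits. Their effective horizon $T_\delta$ is asymptotic to a payoff-dependent constant times $H$ as $\delta\to1$.

## 3 Speed and limits of Q-learning

### 3.1 No schedule avoids a logarithmic delay

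The initial Q-values of different prices differ by amounts of order $H$. The algorithm has to forget these differences before it can learn anything else.

**Theorem 1** *Under any schedule, and whatever the rival does, a firm's unique greedy strategy after period $t$ is to charge price 1 in every state, provided that*

$$\kappa_2H\,4^{-\alpha t}>2B\alpha t.\tag{4}$$

*In particular, if $H$ exceeds a constant that depends only on the payoffs, this holds for all $t\le(\log H)/(2\alpha)$.*

The proof is in Appendix A. The delay is different from the phase transition described by BMS, since it also occurs at exploration rates for which collusive equilibria exist.

### 3.2 An on–off schedule attains the bound

Our main theorem has a free parameter $M$. It is the size to which the initial differences are reduced before the firms first price greedily.

**Theorem 2** *Fix $m$, $K$ and a compact set $\mathcal P$ of payoff matrices satisfying (1) and (2). There is a constant $L$ with the following property. Suppose that $\alpha$, $\delta$ and $M>0$ satisfy*

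$$L\le\ell\le\frac1L\min\{M,1/\alpha\},\qquad\text{where }\ell:=\log(H/M).\tag{5}$$

*Then there are a time $t^*\le LM/\alpha$ and a schedule with values in $\{0,1\}$, equal to zero after $t^*$, such that, whenever both firms' matrices belong to $\mathcal P$, the following holds with probability at least*

$$1-L\exp\Big(-\frac1{L\alpha\ell}\Big).$$

*From the end of period $t^*$ onward, $\sigma_K$ is the unique greedy strategy of both firms, and both charge price $K$ in every period $t\ge t^*+2$.*

If (3) also holds, the firms have learned a strict collusive equilibrium. One schedule serves all of $\mathcal P$, so it need not be tuned to the exact demand function.

Taking $M=L\log H$ and applying Theorem 1 gives the order of the shortest learning time.

**Corollary 1** *Fix payoffs satisfying (1) and (2), and let $\delta\to1$ and $\alpha\log H\to0$. Some schedule makes both firms adopt $\sigma_K$ permanently within $L^2(\log H)/\alpha$ periods, with probability tending to one. No schedule makes either firm adopt it within $(\log H)/(2\alpha)$ periods.*

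The proof of Theorem 2 is in Appendix B. The main obstacle is that independent learners do not change their greedy prices at the same moment. If one firm switches first, its rival receives different rewards, and the two Q-matrices can drift apart. In continuous-time approximations, such switches appear as discontinuities of the dynamics (Banchio and Mantegazza, 2022).

Our schedule avoids this problem by letting greedy prices change only while $\epsilon_t=1$, when they have no effect on play. Greedy periods create differences between the values of *states*. Full exploration then turns these into differences between the values of *prices*. There are four stages.

1. *Forgetting.* Full exploration shrinks the initial differences from order $H$ to order $M$.
2. *Leaving price 1.* Greedy play lowers the value of state $(1,1)$, because $\pi(1,1)<g$. Full exploration then makes price 2 greedy in that state only.
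3. *Advancing to the target.* Each further round of greedy play and full exploration replaces the price charged after $(1,1)$ by the next price in the ranking. After $K-2$ rounds, greedy play alternates between $(1,1)$ and $(K,K)$.
4. *Staying at the target.* The firms explore in every third period. These experiments start from $(K,K)$ more often than from $(1,1)$, which raises the value of the former relative to the latter. A last spell of full exploration makes $K$ greedy in state $(K,K)$.

Price 1 remains greedy in all states $(a,b)$ with $a\ne b$. This supplies the punishment.

## 4 Performance of the algorithm

### 4.1 Collusive gains have a threshold

Let $U_i(\epsilon)$ be the expected one-period profit of firm $i$ when each firm independently prices at random with probability $\epsilon$ and charges price 1 otherwise. This is what it earns if neither firm has learned anything.

**Theorem 3** *Fix payoffs satisfying (1). Consider a sequence of pairs $(\alpha,\delta)$ with $\alpha\to0$, and put*

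$$\lambda:=\frac{\alpha}{(1-\delta)\log(1/\alpha)}.$$

*(a) Suppose $\lambda\to0$. For every fixed $A>0$, eventually no schedule changes either firm's greedy strategy in the first $AH$ periods. The supremum of $\Pi_i$ over all schedules converges to $\max_{\epsilon\in[0,1]}U_i(\epsilon)$.*

*(b) Suppose $\lambda\to\infty$ and (2) holds. There are schedules under which both firms permanently adopt $\sigma_K$ within $o(H)$ periods with probability tending to one, and $\Pi_i\to\pi_i(K,K)$.*

*Proof.* (a) At $t=AH$, condition (4) reads $\kappa_2\alpha^{A\lambda\log4}>2BA\alpha$. This eventually holds, and then (4) also holds at all earlier times. By Theorem 1, uniformly over schedules,

$$\Pi_i=(1-\delta)\sum_{t\ge1}\delta^{t-1}U_i(\epsilon_t)+O(e^{-A}).$$

The first term is at most $\max_\epsilon U_i(\epsilon)$, with equality for a constant schedule. Now let $A\to\infty$.

(b) Take $M=\max\{\alpha^2H,\,2L\log(1/\alpha)\}$ in Theorem 2. Then

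$$\ell\le2\log(1/\alpha)\le M/L,\qquad \frac{M}{\alpha H}=\max\{\alpha,2L/\lambda\}\to0.$$

Hence $\alpha\ell\to0$ and $\ell\to\infty$, so (5) eventually holds and the failure probability vanishes. Also $t^*=o(H)$, so the first $t^*+1$ periods have vanishing weight in $\Pi_i$. ∎

### 4.2 Almost the entire cartel gain is attainable

The baseline markets of BMS have logit demand. In terms of actual prices,

$$\pi(p,p')=\frac{(p-1)e^{4(2-p)}}{1+e^{4(2-p)}+e^{4(2-p')}},$$

with $\pi^N=0.2229$ and $\pi^M=0.3375$. The numbers below are rounded evaluations of this formula.

*Two prices.* Consider any prisoner's dilemma with payoffs $T>R>P>S$. Price 1 is defection, price 2 is cooperation, and $g=(T+P)/2$. Condition (2) with $K=2$ reduces to $2R>T+P$. This is exactly the condition for (3) to hold for some $\delta<1$.

If the prices are the Nash and monopoly prices, then $(T,R,P,S)=(0.3679,\,0.3375,\,0.2229,\,0.1180)$, and the condition holds. Since $P<(S+T)/2<R$, the function $U_i$ is increasing. Its maximum is $U_i(1)=0.2616$.

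*Fifteen prices.* The grid of Calvano et al. (2020) has fifteen equally spaced prices from $1.4277$ to $1.9702$. From the lowest price to the highest, the averages $\bar\pi$ are

$$\begin{gathered}0.2895,\ 0.3004,\ 0.3081,\ 0.3126,\ 0.3139,\ 0.3122,\ 0.3076,\ 0.3005,\\ 0.2910,\ 0.2796,\ 0.2666,\ 0.2523,\ 0.2372,\ 0.2215,\ 0.2056.\end{gathered}$$

They are distinct, price 1 is $1.5827$, and $g=0.3139$. Take $K=13$, which is the price $1.8927$. Then $\pi(1,1)=0.2663$ and $\pi(K,K)=0.3367$, so (2) holds. The best replies to prices 1 and $K$ earn $0.2699$ and $0.3998$, so (3) holds for $\delta\ge0.9$. Finally,

$$U_i(\epsilon)=0.2663\,(1-\epsilon)^2+0.2706\cdot2\epsilon(1-\epsilon)+0.2799\,\epsilon^2,$$

which is largest at $\epsilon=1$. Table 1 lists what Theorem 3 gives in the two markets.

| Market | $\lambda\to0$: best schedule | $\lambda\to\infty$: schedule of Theorem 2 |
|---|---|---|
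| Two prices | 0.34 | 1 |
| Fifteen prices | 0.50 | 0.993 |

Table 1: Limit of $\tilde\Delta$ as $\alpha\to0$. For $\lambda\to0$ it equals the value under random pricing. For $\lambda\to\infty$ it is earned in a strict collusive equilibrium.

## 5 Concluding remarks

BMS attribute all discounted extra profit in their baseline markets to random pricing. For small learning rates, no exploration schedule improves on random pricing in these markets when $1-\delta\gg\alpha/\log(1/\alpha)$. When $1-\delta\ll\alpha/\log(1/\alpha)$, the timing of exploration alone can deliver almost the whole cartel gain. Slowness relative to the effective horizon therefore does not follow from the update rule and the initialization.

The result has limits. We have not estimated the constant $L$, which may be extremely large for fifteen prices. Theorem 2 says nothing about exponentially decaying exploration or about the values $\alpha=0.15$ and $\delta=0.95$, so it does not contradict the simulations of BMS. We leave open the case in which $\lambda$ has a finite positive limit, and whether a monotone schedule can match the construction.

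Two other objections of BMS remain in force. First, our firms must follow the same schedule from the same starting date, which suggests coordination. An authority inspecting such algorithms would find a standard update rule and an initial strategy without rewards or punishments. The coordination would lie in the shared timing of the experiments.

Second, the proof of Theorem 2 never uses the incentive condition (3). In the fifteen-price market it works equally well for $K=14$, where a deviation gains $0.077$ and the punishment costs only $0.071$. The same learning mechanism thus produces punishment patterns that are equilibria and ones that are not.

## References

Abreu, D. 1986. "Extremal Equilibria of Oligopolistic Supergames." *Journal of Economic Theory*, 39(1): 191–225.

Askenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb, and C. Possnig. 2024. "The Bounds of Algorithmic Collusion: Q-learning, Gradient Learning, and the Folk Theorem." arXiv:2411.12725.

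Banchio, M., and G. Mantegazza. 2022. "Artificial Intelligence and Spontaneous Collusion." arXiv:2202.05946.

Bertrand, Q., J. A. Duque, E. Calvano, and G. Gidel. 2025. "Self-Play Q-Learners Can Provably Collude in the Iterated Prisoner's Dilemma." *International Conference on Machine Learning*, PMLR 267.

Calvano, E., G. Calzolari, V. Denicolò, and S. Pastorello. 2020. "Artificial Intelligence, Algorithmic Pricing, and Collusion." *American Economic Review*, 110(10): 3267–3297.

Chica, C., Y. Guo, and G. Lerman. 2025. "Learning to Charge More: How Q-Learning Firms Lock In Supracompetitive Prices." arXiv:2505.22909.

den Boer, A. V., J. M. Meylahn, and M. P. Schinkel. 2022. "Artificial Collusion: Examining Supracompetitive Pricing by Q-learning Algorithms." Tinbergen Institute Discussion Paper 2022-067/VII. Revised version in *Management Science*, doi:10.1287/mnsc.2024.08557.

Hoeffding, W. 1963. "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association*, 58(301): 13–30.

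Kurtz, T. G. 1970. "Solutions of Ordinary Differential Equations as Limits of Pure Jump Markov Processes." *Journal of Applied Probability*, 7(1): 49–58.

Lambin, X. 2024. "Less than Meets the Eye: Simultaneous Experiments as a Source of Algorithmic Seeming Collusion." SSRN working paper.

Liu, H., Z. Xu, and W. Zhao. 2026. "Memory-based Algorithmic Collusion." arXiv:2612.18408.

Meylahn, J. M., and M. Schäfer. 2026. "Equilibrium Stability as a Driver of Cooperation among Q-learners." arXiv:2607.13607.

# Appendix

A *table* is a real array $Y(s,a)$ with one row for each state and one column for each price. Write $V_Y(s):=\max_aY(s,a)$, and let $\|\cdot\|$ be the maximum norm. The table $X:=Q-gH$ has the same greedy strategies as $Q$. It starts at $X_0(s,a)=-\kappa_aH$ and is updated by

$$X(s,a)\leftarrow(1-\alpha)X(s,a)+\alpha\,[\pi(a,b)-g+\delta V_X(a,b)].\tag{6}$$

## A Proof of Theorem 1

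Let $N_t(s,a)$ count the updates of entry $(s,a)$ in the first $t$ periods, and put

$$E_t(s,a):=X_t(s,a)+\kappa_aH(1-\alpha)^{N_t(s,a)}.$$

We claim that on every sample path

$$\|E_t\|\le\alpha Bt.\tag{7}$$

This holds at $t=0$. Suppose it holds at $t-1$. Since $X_{t-1}\le E_{t-1}$ with equality in column 1, we have $|V_{X_{t-1}}(s)|\le\alpha B(t-1)$ for all $s$. By (6), the one entry updated in period $t$ satisfies

$$|E_t(s,a)|\le(1-\alpha)\alpha B(t-1)+\alpha\,[B+\alpha B(t-1)]=\alpha Bt.$$

The other entries are unchanged, which proves (7).

It follows that $X_t(s,1)\ge-\alpha Bt$, while $X_t(s,a)\le\alpha Bt-\kappa_2H(1-\alpha)^t$ for $a\ge2$. Since $1-\alpha\ge4^{-\alpha}$ on $[0,1/2]$, condition (4) makes price 1 the unique greedy price in every state.

At $t=(\log H)/(2\alpha)$, condition (4) reads $\kappa_2H^{1-\log2}>B\log H$. This holds for large $H$, and implies (4) at all earlier times. ∎

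## B Proof of Theorem 2

We work with the scaled tables $Z:=X/M$. Section B.1 reduces the learning process to differential equations. Section B.2 steers these equations to $\sigma_K$, and Section B.3 assembles the schedule. All constants are uniform over $\mathcal P$ and independent of $\alpha$, $\delta$ and $M$.

Write $o:=(1,1)$. For $1\le k<K$, let $\gamma_k$ be the strategy that charges $k+1$ in $\mathcal D_k$ and 1 elsewhere. When $k$ is fixed, write $z:=(k+1,k+1)$. If both firms follow $\gamma_k$, states in $\mathcal D_k$ lead to $z$ and all other states lead to $o$.

### B.1 Reduction to differential equations

We use Hoeffding's (1963) inequality: a sum of $n$ independent variables, each confined to an interval of length $w$, deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(nw^2))$. In our sums, term $j$ depends only on the $(j-1)$th and $j$th of a sequence of independent draws. We therefore apply the inequality to the even and odd terms separately.

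Fix $d>0$ such that $d_\pi:=d\,(g-\pi(1,1))\le\kappa_2/2$ throughout $\mathcal P$. By (2), $d_\pi>0$. Define the table $Y^\pi$ by

$$Y^\pi(o,1):=-d_\pi,\qquad Y^\pi(s,a):=-\kappa_a\quad\text{for }(s,a)\ne(o,1).$$

**Lemma 1** *Use $\epsilon_t=1$ for $\lfloor m^3\ell/\alpha\rfloor$ periods, and then $\epsilon_t=0$ for $\lfloor dM/\alpha\rfloor$ periods. For every $\eta>0$ there is $c_1>0$ such that, if (5) holds with $L$ large enough, both firms end with $\|Z^i-Y^{\pi_i}\|\le\eta$, except with probability $O(e^{-c_1/(\alpha\ell)})$.*

*Proof.* Let $N$ be the number of updates of a given entry in the first phase. Price pairs in that phase are independent and uniform. From period 2 on, the entry is updated with probability $m^{-3}$, through an event determined by two consecutive price pairs. For fixed $\zeta>0$ and small $\alpha$, Hoeffding's inequality gives $|\alpha N-\ell|\le\zeta$ for all entries of both firms, except with probability $O(e^{-c_1/(\alpha\ell)})$, where $c_1$ depends only on $\zeta$ and $m$.

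On this event,

$$\frac HM(1-\alpha)^N=\exp\big(\ell-\alpha N+O(\alpha\ell)\big)=1+O(\zeta+1/L).$$

The error in (7), divided by $M$, is at most $m^3B\ell/M=O(1/L)$. Thus the first phase ends with $Z(s,a)=-\kappa_a+O(\zeta+1/L)$.

For small $\zeta$ and large $L$, both firms now charge price 1. The first greedy period changes $Z$ by $O(\alpha)$ and leads to $o$. As long as price 1 remains greedy there for both firms, the only update is

$$Z(o,1)\leftarrow Z(o,1)-\frac\alpha M\,(g-\pi(1,1))-\frac\alpha HZ(o,1).$$

After $j\le dM/\alpha$ such updates,

$$Z(o,1)=-\frac{j\alpha}M(g-\pi(1,1))+O(\zeta+1/L+M/H).$$

Here $M/H\le e^{-L}$. This entry therefore stays above $-3\kappa_2/4$, while the rest of its row stays below that level. Price 1 remains greedy throughout the phase, and the final value of $Z(o,1)$ is $-d_\pi+O(\zeta+1/L)$. ∎

The rest of the schedule consists of *blocks*. A block of duration $\tau$ repeats one of the words $(1)$, $(0,0)$ and $(1,0,0)$ exactly $\lfloor\tau/\alpha\rfloor$ times. The letters are successive values of $\epsilon_t$.

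Suppose that both firms follow $\gamma_k$ when they do not explore. Let $\nu(s,s')$ be the expected number of transitions from $s$ to $s'$ in any repetition after the first.

- For $(1)$, every transition has $\nu=m^{-4}$.
- For $(0,0)$, the transitions $o\to z$ and $z\to o$ have $\nu=1$, and all others have $\nu=0$.
- For $(1,0,0)$, put $\mu:=m^{-2}$ and $q:=k\mu$. The second period starts in a uniform state, so it contributes $\mu$ to the transition from each state to its successor under $\gamma_k$. The third period contributes $q$ to $z\to o$ and $1-q$ to $o\to z$. The exploration period therefore starts in $o$ with probability $q$, and in $z$ otherwise. It contributes $q\mu$ to each transition out of $o$ and $(1-q)\mu$ to each transition out of $z$.

These rates are the same from either firm's point of view. The *mean equation* of the block is

$$\dot Y(s,a)=\sum_b\nu(s,(a,b))\,[V_Y(a,b)-Y(s,a)].\tag{8}$$

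Its right-hand side is Lipschitz, so solutions are unique and depend continuously on the initial table. The next lemma is a standard approximation in the spirit of Kurtz (1970).

**Lemma 2** *Fix a block of duration $\tau$ and a compact set $\mathcal Y$ of tables. If the word contains a zero, assume that $\gamma_k$ is the unique greedy strategy on $[0,\tau]$ along every solution of (8) starting in $\mathcal Y$. For every $\eta>0$ there is $\eta'>0$ with the following property. Suppose that $\alpha,1/M,1/H\le\eta'$, and that each firm starts the block within $\eta'$ of a given table $Y^i(0)\in\mathcal Y$. Then, conditionally on the past, with probability at least $1-e^{-\eta'/\alpha}$ each firm ends within $\eta$ of $Y^i(\tau)$.*

*Proof.* Consider first an auxiliary process, with the same random draws and updates, in which the firms follow $\gamma_k$ whenever they do not explore. By (6), an update adds

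$$\alpha\,[V_Z(a,b)-Z(s,a)]+\alpha\Big[\frac{\pi(a,b)-g}M-\frac{V_Z(a,b)}H\Big]$$

to $Z(s,a)$. Also by (6), $\|Z\|$ grows by at most $\alpha B/M$ per period. Hence $Z$ stays bounded during the block and changes by $O(\alpha)$ per period.

Let $n_j$ be the array of transition counts in repetition $j$. Let $\Phi(n,Y)$ denote the right-hand side of (8) with $n$ in place of $\nu$. Since a repetition has at most three transitions, $\Phi(n_j,\cdot)$ is 6-Lipschitz. Write $Z_j$ for a firm's table after $j$ repetitions, and $Y_j:=Y(\alpha j)$. Then

$$Z_j-Z_{j-1}=\alpha\Phi(n_j,Z_{j-1})+O(\alpha\eta'),\qquad Y_j-Y_{j-1}=\alpha\Phi(\nu,Y_{j-1})+O(\alpha^2).$$

Subtracting and summing gives, for $r\le\tau/\alpha$,

$$\|Z_r-Y_r\|\le O(\eta')+\xi+6\alpha\sum_{j<r}\|Z_j-Y_j\|,\qquad \xi:=\max_{r\le\tau/\alpha}\Big\|\alpha\sum_{j\le r}\Phi(n_j-\nu,Y_{j-1})\Big\|.$$

For $j\ge2$, the terms in $\xi$ are bounded, have mean zero, and depend only on the draws in repetitions $j-1$ and $j$. The first term contributes $O(\alpha)$. For fixed $\zeta>0$ and small $\alpha$, Hoeffding's inequality and a union bound give

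$$\mathbb P(\xi>\zeta)=O\big(\alpha^{-1}e^{-c_2\zeta^2/\alpha}\big)$$

for a constant $c_2>0$. If $\xi\le\zeta$, the discrete Grönwall inequality gives $\|Z_r-Y_r\|\le e^{6\tau}(\zeta+O(\eta'))$ for all $r$. Choosing first $\zeta$ and then $\eta'$ small proves the claim for the auxiliary process.

For the word $(1)$, this is the actual process. For the other words, compactness gives a uniform positive margin by which $\gamma_k$ is greedy along the solutions. Take the error bound below a third of that margin. For small $\alpha$, $\gamma_k$ is then uniquely greedy for both auxiliary tables in every period. By induction over the periods, the actual and auxiliary processes coincide. ∎

### B.2 Steering the mean equation

Call two tables *equivalent* if one is obtained from the other by multiplying by a positive number and adding the same constant to all entries. Equivalent tables have the same greedy strategies, and (8) preserves equivalence.

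Full exploration has a simple description. Suppose that the rows of $Y$ at all states $(a,b)$ with $a\ne b$ are equal, and let $*$ denote any such state. After a block $(1)$ of duration $m^4\tau$, the table is equivalent to $Y(s,a)+w_a(\tau)$, where

$$\dot w_a=V_{Y+w}(a,a)-V_{Y+w}(*),\qquad w_a(0)=0.\tag{9}$$

Indeed, in the time variable $\tau$, equation (8) reads $\dot Y(s,a)=\sum_bV_Y(a,b)-mY(s,a)$. Substitution shows that its solution is $e^{-m\tau}(Y(s,a)+w_a(\tau)+h(\tau))$, where $\dot h=mh+mV_{Y+w}(*)$ and $h(0)=0$.

For $1\le k<K$ and $\Lambda\ge0$, say that a table has *type* $(k,\Lambda)$ if it is equivalent to a table $Y$ with the following properties.

1. All rows outside $\mathcal D_k$ are equal, and every column $a>k$ is constant.
2. $Y(*,1)=1$ and $0=Y(*,k+1)>Y(*,k+2)>\dots>Y(*,m)$.
3. Every *minor* entry is below $-\Lambda$. An entry is minor unless it lies in column $k+1$, or in column 1 and a row outside $\mathcal D_k$.

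Such a table has the unique greedy strategy $\gamma_k$. Lemmas 3 to 5 concern the mean equation only.

**Lemma 3** *For every $\Lambda\ge0$, a sufficiently long block $(1)$ takes all tables $Y^\pi$, $\pi\in\mathcal P$, to type $(1,\Lambda)$.*

*Proof.* Let $\dot\Gamma=-\min\{d_\pi,\Gamma\}$ with $\Gamma(0)=\kappa_2$. Then $\Gamma$ stays positive and tends to zero, uniformly over $\mathcal P$. Set $w_1=\Gamma-\kappa_2$ and $w_a=0$ for $a\ge2$. The row maximum of $Y^\pi+w$ is $\max\{w_1-d_\pi,-\kappa_2\}$ at $o$, and $w_1$ elsewhere. Hence $w$ solves (9).

Add $\kappa_2$ and divide by $\Gamma$. Column 1 now equals 1 outside $o$, and column 2 equals 0. The remaining entries are $1-d_\pi/\Gamma$ and $(\kappa_2-\kappa_a)/\Gamma$ for $a\ge3$. They tend uniformly to $-\infty$. ∎

**Lemma 4** *Let $k\le K-2$ and $\Lambda\ge0$, and let $\mathcal Y$ be a compact set of tables of type $(k,0)$. A block $(0,0)$ of duration $(\log3)/2$, followed by a sufficiently long block $(1)$, takes every table in $\mathcal Y$ to type $(k+1,\Lambda)$. During the first block, $\gamma_k$ is uniquely greedy.*

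*Proof.* Normalize the table as in the definition of its type. The first block changes only $x:=Y(o,k+1)$ and $y:=Y(z,1)$, according to $\dot x=y-x=-\dot y$. It takes $(x,y)$ from $(0,1)$ to $(1/3,2/3)$, and $\gamma_k$ stays uniquely greedy.

For the second block, put $f:=Y(*,k+2)<0$. Let $u,u',u''$ start at zero and solve

$$\dot u=V_o-V_*,\qquad \dot u'=V_z-V_*,\qquad \dot u''=V_D-V_*,$$

where

$$V_*:=1+u,\qquad V_o:=\max\{\tfrac13+u',f\},\qquad V_z:=\max\{\tfrac23+u,f\},\qquad V_D:=\max\{u',f\}.$$

The difference $\omega:=u'-u$ has derivative $V_z-V_o$. This is nonnegative when $\omega\le1/3$ and nonpositive when $\omega\ge1/3$, so $0\le\omega\le1/3$. Since $V_D\le V_o$, we also have $u''\le u$. Finally, $\Gamma:=V_*-f$ satisfies $\dot\Gamma=-\min\{2/3-\omega,\Gamma\}$, and hence

$$-\Gamma\le\dot\Gamma\le-\min\{1/3,\Gamma\}.$$

Thus $\Gamma$ stays positive and tends to zero, uniformly over $\mathcal Y$.

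Set $w_1=u$, $w_a=u''$ for $2\le a\le k$, $w_{k+1}=u'$, and $w_a=0$ for $a\ge k+2$. In every row of $Y+w$, the largest entry in the columns $a\ge k+2$ is $f$. Since $u''\le u\le u'\le u+1/3$ and the minor entries of $Y$ are negative, the largest entry in the columns $a\le k+1$ is

- $1+u$ in the rows outside $\mathcal D_{k+1}$;
- $2/3+u$ in row $z$;
- $1/3+u'$ in row $o$;
- $u'$ in the other rows of $\mathcal D_k$.

As $\Gamma>0$, the row maxima are $V_*,V_z,V_o$ and $V_D$, respectively. Hence $w$ solves (9).

Subtract $f$ and divide by $\Gamma$. Column $k+2$ becomes 0, and column 1 becomes 1 outside $\mathcal D_{k+1}$. Every other entry in the columns $a\le k+1$ was at most $V_*-1/3$, and becomes at most $1-1/(3\Gamma)$. Each column $a\ge k+3$ becomes $(Y(*,a)-f)/\Gamma$. These quantities tend uniformly to $-\infty$, which gives type $(k+1,\Lambda)$. ∎

**Lemma 5** *Let $k=K-1$. There are $\Lambda,\tau_1,\tau_2>0$, depending only on $m$ and $K$, such that a block $(1,0,0)$ of duration $\tau_1$, followed by a block $(1)$ of duration $m^4\tau_2$, takes every table of type $(k,\Lambda)$ to one whose unique greedy strategy is $\sigma_K$. During the first block, $\gamma_k$ is uniquely greedy.*

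*Proof.* Normalize the table. Now $z=(K,K)$. Write

$$x:=Y(o,K),\qquad y:=Y(z,1),\qquad c:=Y(z,K).$$

Let $v$ be the common value of $Y(s,1)$ for $s\notin\mathcal D_K$. Let $x'$ be the common value of $Y(s,K)$ for $s\in\mathcal D_k\setminus\{o\}$, if there are such states. While $\gamma_k$ is greedy, (8) gives

$$\begin{aligned}
\dot x&=(\mu+1-q)(y-x)+q\mu\,[(y-x)+(m-1)(v-x)],\\
\dot y&=(\mu+q)(x-y)+(1-q)\mu\,[(x-y)+(m-1)(v-y)],\\
\dot c&=(1-q)\mu\,[(y-c)+(m-1)(v-c)],\\
\dot v&=\mu(x-v),\qquad \dot x'=\mu(y-x'),
\end{aligned}\tag{10}$$

starting from $x=c=x'=0$ and $y=v=1$. The entries $Y(s,K)$ with $s\notin\mathcal D_K$ remain zero. We first study the linear system (10), which does not involve the minor entries, and account for those in Step 3. Each variable in (10) moves toward a weighted average of the others, so all stay in $[0,1]$. Also $v(t)\ge e^{-\mu t}>0$.

*Step 1: $c$ reaches $y$ in finite time.* Put

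$$\rho:=(1-q)\mu m,\qquad \varphi:=(1-2q)\mu(m-1),\qquad \theta:=q+2\mu-q\mu.$$

Since $q\le(m-1)/m^2\le1/4$, we have $\varphi>0$. Define

$$F:=e^{\rho t}(y-x),\qquad G:=e^{\rho t}(v-y),\qquad J:=e^{\rho t}(y-c).$$

Subtracting the equations in (10) yields

$$\begin{aligned}
\dot F&=\varphi G-(1+2\mu+q\mu-\varphi)F,\\
\dot G&=(q+\mu-q\mu)F-q\mu G,\\
\dot J&=-\theta F,
\end{aligned}$$

with $(F,G,J)=(1,0,1)$ at time zero. The off-diagonal coefficients of the system for $(F,G)$ are positive. Hence $F>0$ and $G\ge0$ at all times.

Suppose that $J>0$ forever. Then $I:=\int_0^\infty F\,dt$ satisfies $0<\theta I\le1$. Solving the equation for $G$ gives

$$\int_0^\infty G\,dt=\frac{q+\mu-q\mu}{q\mu}\,I.$$

Thus $F$ and $\dot F$ are both integrable, and so $F\to0$. Integrating the equation for $F$ and using $q=k\mu$, we obtain

$$1=\Big[1+2\mu+q\mu-(1-2q)(m-1)\Big(1+\frac1k\Big)\Big]I.$$

Now $1-2q\ge1/2$, and $k\le m-1$ gives $(m-1)(1+1/k)\ge m\ge2$. The bracket is therefore at most $2\mu+q\mu$. This is smaller than $\theta$ by $q(1-2\mu)>0$. Hence $1<\theta I$, a contradiction.

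So $J$ has a first zero, at which $F>0$. Choose $\tau_1$ slightly before it, so that $0<J(\tau_1)<F(\tau_1)$. Then $c<y$ on $[0,\tau_1]$, and at time $\tau_1$

$$0\le x<c<y\le v\le1.\tag{11}$$

*Step 2: the last change of greedy price.* Fix $x,c,y,v$ at their values in (11). The rows outside $\mathcal D_K$ are still equal, so (9) describes the second block. As long as no minor entry is a row maximum, $\omega:=w_K-w_1$ satisfies

$$\dot\omega=\max\{y-\omega,c\}-x\ge c-x>0,\qquad\omega(0)=0.$$

Let $\tau_2$ be the time at which the solution of this scalar equation reaches $y-c/2$. At that time $c+\omega>y$, so price $K$ beats price 1 in state $z$. Also $\omega<v$, so price 1 beats price $K$ outside $\mathcal D_K$. In the rows of $\mathcal D_k$, column $K$ holds the only entry that is not minor. The unique greedy strategy is thus $\sigma_K$, provided that no minor entry is a row maximum during either block.

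*Step 3: minor entries are never greedy.* The times $\tau_1$ and $\tau_2$ depend only on $m$ and $K$. Choose $\Lambda$ such that

$$1-(1+\Lambda)e^{-\tau_1}<-2\tau_2.$$

During the first block, consider the time up to the first moment, if any, at which a minor entry reaches zero. Until then, $\gamma_k$ is uniquely greedy, because $x,x'\ge0$, $y>c\ge0$ and $v>0$. All row maxima then lie in $[0,1]$. By (8), each minor entry is constant or moves toward an average of row maxima at a rate of at most 1. It therefore stays below $1-(1+\Lambda)e^{-t}<-2\tau_2$. So no minor entry reaches zero, and (10) is valid on $[0,\tau_1]$.

During the second block, subtract $w_1$ from all entries of $Y+w$. As long as the minor entries are negative, we have $0\le\omega\le1$, and all row maxima lie in $[0,2]$. By (9), $\dot w_a-\dot w_1\le2$. The minor entries start below $-2\tau_2$, so they stay negative on $[0,\tau_2]$. This justifies Step 2. ∎

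### B.3 Completion of the proof

Take $\Lambda$ from Lemma 5. The schedule consists of the two phases of Lemma 1, the block of Lemma 3, the blocks of Lemma 4 for $k=1,\dots,K-2$, and the two blocks of Lemma 5. Let $t^*$ be the last period of these blocks, and set $\epsilon_t=0$ for $t>t^*$.

At the start of each block, the possible tables of the mean equation form a continuous image of $\mathcal P$, and hence a compact set. The durations can therefore be chosen one after another, depending only on $m$, $K$ and $\mathcal P$. By (5), for large $L$,

$$t^*\le\frac{m^3\ell+dM+O(1)}\alpha\le\frac{LM}\alpha.$$

By Lemmas 3 to 5 and compactness, the final tables of the mean equation are bounded and have $\sigma_K$ as their greedy strategy with a uniform margin, say $4\eta>0$.

Apply Lemma 2 to the blocks in reverse order, starting from the tolerance $\eta$. This gives a positive tolerance at the start of each block. Apply Lemma 1 with the earliest of these tolerances. Condition (5) implies $\alpha,1/M,1/H\le L^{-2}$, so the hypotheses of both lemmas hold for large $L$. There are finitely many blocks and $\ell\ge1$. After enlarging $L$, the total failure probability is therefore at most $L\exp(-1/(L\alpha\ell))$.

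Outside the failure event, at the end of period $t^*$ both tables $Z^i$ are bounded by a constant and have $\sigma_K$ as their greedy strategy with margin at least $2\eta$. The next two updates change them by $O(\alpha)$ and leave the greedy strategies intact. The price pair in period $t^*+1$ is $(1,1)$ or $(K,K)$, and in period $t^*+2$ it is $z=(K,K)$.

From then on, as long as both firms charge $K$, the only update is

$$X(z,K)\leftarrow X(z,K)+\frac\alpha H\,\big[H(\pi(K,K)-g)-X(z,K)\big].$$

By (2) and compactness, $\pi(K,K)-g$ is bounded below by a positive constant. The current value of $X(z,K)$ is $O(M)$, and $M\le e^{-L}H$. For large $L$, this entry therefore increases monotonically toward $H(\pi(K,K)-g)$, while all other entries stay fixed. Hence both firms keep $\sigma_K$ as their unique greedy strategy and charge price $K$ forever. ∎
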